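# On the number of rounds needed to compute the endemic equilibrium of the network SIRS model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatti and Como have shown that the endemic equilibrium of the network SIRS epidemic model can be computed by a distributed fixed-point recursion. We determine how far this algorithm can be improved. Consider connected undirected networks with $n$ nodes and homogeneous recovery and loss-of-immunity rates, and let $k$ be at most a small constant times $n$. We prove that the best worst-case error at individual nodes after $k$ communication rounds is of order $\min\{1,n^{1/3}/k^2\}$. For the recursion, started from the maximal state, it is of order $\min\{1,n^{1/3}/k\}$. A fixed small accuracy at every node thus takes $\Theta(n^{1/6})$ rounds at best, and $\Theta(n^{1/3})$ rounds with the recursion. The lower bound allows messages of unlimited size, and holds on unweighted graphs of maximum degree ten with basic reproduction number at least $9/7$. It is matched by an algorithm in which each node broadcasts one real number per round. We also find the sharp rates in every $\ell^r$ norm with $r\ge3$. The upper bounds extend to heterogeneous rates, with an explicit factor.

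## I. Introduction

Compartmental models [1] describe an epidemic through the fractions of a population in each disease state. When immunity is absent or temporary, the infection may settle at an endemic level. On a contact network, this level differs from node to node and depends on all the links. It is natural to ask how much of the network a node must see to determine its own endemic level.

For the network SIS model, existence, uniqueness, and stability of the endemic equilibrium go back to [2], and monotone iterations for computing it appear in [3], [4]. Gatti and Como [5] treat the SIRS model with an arbitrary irreducible interaction matrix. When the basic reproduction number $R_0$ exceeds one, they prove that the endemic equilibrium is unique, locally asymptotically stable, and the limit of a distributed recursion. They give no convergence rate for this recursion.

Several works address related questions. For an SIS model, [6] bounds the endemic level of a node using its neighborhood of a given radius, and finds the bounds numerically tight at small radii. For the similar equations of multi-type branching processes, [7] recalls that plain iteration is slow at criticality and shows that a centralized Newton method takes polynomial time. The decay of the average prevalence in the continuous-time SIS model is studied in [8], [9]. For logistic equations on unbounded spaces, existence and uniqueness of steady states depend on volume growth and dimension [10], [11], which is a qualitative counterpart of our question. Optimal round complexities are known in smooth and strongly convex distributed optimization [12], but our problem has no uniform condition number. None of these works gives the number of rounds needed at individual nodes as a function of the network size.

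Our main contribution is an example showing that this number grows polynomially, together with an algorithm showing that the example is the worst possible. We construct undirected graphs of bounded degree on which deleting some links at distance at least $\lfloor n^{1/6}\rfloor$ from a node takes its endemic level from a constant to an exponentially small value. A long, exactly critical corridor carries a faint level of infection, and a funnel concentrates it on a few nodes. The indistinguishability argument of distributed computing [13] then gives the lower bound. For homogeneous rates, the algorithm has error $O(k^{-2})$ in cubic mean on every undirected network, and the example shows that this size-independent rate fails for every higher mean.

The algorithm uses known tools: convexity of the energy in the squares of the unknowns [14], a Picone-type identity as in [15], an accelerated gradient scheme [16]–[18], and multiplicative trust regions as in matrix scaling [19], [20]. The difficulty is that the iterates can be badly wrong at some nodes, as the lower bound shows. We deal with this through an energy comparison that needs no accuracy at individual nodes.

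Section II sets up the problem. Section III contains the construction and the lower bounds, and Section IV the matching upper bounds. The lemmas are proved in the appendices.

## II. Network SIRS model and distributed algorithms

A *network* consists of $n\ge2$ nodes, a nonnegative irreducible $n\times n$ matrix $W$, and positive vectors $\gamma$ and $\delta$ of recovery and loss-of-immunity rates. The susceptible, infected, and recovered fractions sum to one at each node and obey

$$
\dot x_i=-x_i(Wy)_i+\delta_iz_i,\qquad \dot y_i=x_i(Wy)_i-\gamma_iy_i,\qquad \dot z_i=\gamma_iy_i-\delta_iz_i .
$$

The network is *undirected* if $W=W^T$. It has *homogeneous rates* if $\gamma=\bar\gamma\mathbf 1$ and $\delta=\bar\delta\mathbf 1$. We write $[u]$ for the diagonal matrix with diagonal $u$. Products, quotients, scalar functions, and inequalities of vectors are entrywise. The number $R_0$ is the spectral radius of $[\gamma]^{-1}W$.

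Let

$$
\bar y_i=\frac{\delta_i}{\gamma_i+\delta_i},\qquad A_{ij}=\frac{W_{ij}\bar y_j}{\gamma_i\bar y_i},\qquad \psi(t)=\frac t{1+t},\qquad g(t)=\psi^{-1}(t)=\frac t{1-t}.
$$

The matrix $A$ has spectral radius $R_0$, and $A=W/\bar\gamma$ for homogeneous rates. In the variables $y_i/\bar y_i$, the recursion of [5], started from the maximal state $\bar y$, reads

$$
\xi^{k+1}=\psi(A\xi^k),\qquad \xi^0=\mathbf 1. \tag{1}
$$

By [5, Theorem 1 and Corollary 1], $\xi^k$ decreases to a limit $q$, which is zero if $R_0\le1$. If $R_0>1$, then $q>\mathbf 0$, and the endemic equilibrium is $x^*=\mathbf 1-q$, $y^*=[\bar y]q$, $z^*=q-y^*$. The task is therefore to compute $q$. The SIS model leads to the same problem with $\bar y=\mathbf 1$.

In a *$k$-round algorithm*, with $k\ge1$, each node starts from its *local data*: its own rates and the weights of its incident links. In each round, nodes joined by a link in either direction exchange messages. Then every node $i$ outputs an estimate $\hat q_i$. For the lower bounds, we also allow node labels, knowledge of $n$, and unlimited messages and computation. We only use that $\hat q_i$ is determined by $n$ and the labeled local data within distance $k$ of $i$.

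Errors are measured in the norms $\|u\|_r=(n^{-1}\sum_i|u_i|^r)^{1/r}$ and $\|u\|_\infty=\max_i|u_i|$. All rates will be expressed through

$$
E_r(n,t)=\frac1t\,\min\{n,t^3\}^{\frac13-\frac1r},\qquad 3\le r\le\infty .
$$

In particular, $E_3(n,t)=1/t$ and $E_\infty(n,t)=\min\{1,n^{1/3}/t\}$.

For an undirected network, let $\mu$ be the probability vector with $\mu_i$ proportional to $\gamma_i\bar y_i^2$. Then $\mu_iA_{ij}=\mu_jA_{ji}$. We write

$$
\langle u,v\rangle=\sum_i\mu_iu_iv_i,\qquad \|u\|_{r,\mu}=\Big(\sum_i\mu_i|u_i|^r\Big)^{1/r},\qquad \chi=\frac{\max_i\mu_i}{\min_i\mu_i}.
$$

For homogeneous rates, $\chi=1$.

We also need equilibria with an external source of infection $\tau\in[0,1]$. The map $p\mapsto\psi(Ap+\tau\mathbf 1)$ is monotone, so its iterates from $\mathbf 1$ decrease to a vector $q^\tau$ in $[0,1)^n$ with

$$
g(q^\tau)=Aq^\tau+\tau\mathbf 1. \tag{2}
$$

Note that $q^0=q$ and $q^\tau\ge\psi(\tau)\mathbf 1$.

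**Lemma 1.** *For every network and every $\tau$ in $[0,1]$:*

*(i) if $p\in[0,1)^n$ and $g(p)\le Ap+\tau\mathbf 1$, then $p\le q^\tau$;*

*(ii) $q\le q^\tau$ and $q^\tau/2\le q^{\tau/2}\le q^\tau$.*

*If the network is undirected, then also:*

*(iii) $B=[\mathbf 1-q]^{1/2}A[\mathbf 1-q]^{1/2}$ satisfies $\|Bu\|_{2,\mu}\le\|u\|_{2,\mu}$ for all $u$;*

*(iv) $\|q^\tau-q\|_{3,\mu}\le\sqrt\tau$.*

**Lemma 2.** *On an undirected network, let $\|e\|_\infty\le1$ and $\|e\|_{3,\mu}\le C/t$, with $C\ge1$ and $t>0$. Then $\|e\|_r\le C\chi^{1/3}E_r(n,t)$ for $3\le r\le\infty$.*

Both lemmas are proved in Appendix I.

## III. Lower bounds

In this section, we construct two graphs that differ only far from a set of nodes and have very different equilibria on that set.

### A. The construction

Fix integers $K\ge4$ and $n\ge1024K$. Let $L$ be the largest integer with $8^L\le\min\{K^6,n/128\}$. Let $\nu$ be the largest even integer with $16\nu8^L\le n$, and $h$ the smallest integer with $6^hK\ge8^L$. Then

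$$
2^L\le K^2,\qquad 8^L\ge\frac{\min\{K^6,n\}}{1024},\qquad \nu\ge8,\qquad \frac\nu n\ge\frac{8^{-L}}{20}. \tag{3}
$$

Moreover, $1\le h\le L$, because $8^L>K\ge2^{L/2}\ge(4/3)^L$.

Put $M=2L-h$ and $N=M+K-1$. Take layers $\ell=0,\dots,N$, where layer $\ell$ has $\nu\omega_\ell$ nodes and

$$
\omega_\ell=\begin{cases}6^\ell,&0\le\ell\le L,\\ 6^{2L-\ell},&L\le\ell\le M,\\ 6^h,&M\le\ell\le N.\end{cases}
$$

Layers $0,\dots,M$ form the funnel and layers $M,\dots,N$ the corridor. Together they have at most $\nu(\frac75 6^L+6\cdot8^L)\le n/2$ nodes.

Join consecutive layers of equal size by a perfect matching. If their sizes differ, join each node of the larger layer to one node of the smaller, so that each node of the smaller receives six links. Inside each layer, place a regular graph whose degree is given by the following table of neighbor counts.

| Layer | Previous layer | Same layer | Next layer |
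|---|---|---|---|
| $\ell=0$ | 0 | 4 | 6 |
| $0<\ell<L$ | 1 | 2 | 6 |
| $\ell=L$ | 1 | 4 | 1 |
| $L<\ell\le M$ | 6 | 0 | 1 |
| $M<\ell<N$ | 1 | 5 | 1 |
| $\ell=N$ | 1 | 7 | 0 |

To obtain degree $d$, arrange the layer on a circle and join each node to the $\lfloor d/2\rfloor$ nearest nodes on each side, and to the antipodal node if $d$ is odd. This is possible because every layer has even size at least eight.

Of the remaining nodes, ten form a clique. The others form a path that joins one node of the clique to a node $o$ of layer $N$. Call this graph $\mathcal G^+$. Obtain $\mathcal G^-$ by deleting the antipodal links of layer $N$ and one more link of that layer incident to $o$.

On both graphs, take any homogeneous rates and give every link weight $\bar\gamma/7$, so that $A$ is one seventh of the adjacency matrix. Both graphs are simple and connected, have maximum degree ten, and contain a clique of ten nodes. Hence $9/7\le R_0\le10/7$. Their local data differ only on layer $N$, which is at distance $N\ge K$ from layer $0$.

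Let $f_\ell=2^{\max\{L-\ell,0\}}$, and regard $f$ as a vector that is constant on layers. The table was chosen so that

$$
Af=f\qquad\text{on layers }0,\dots,N-1. \tag{4}
$$

The next lemma shows that the amplification by $2^L$ in this linear solution survives in the nonlinear equation.

**Lemma 3.** *Let $\sigma=1/(140K^2)$. There are numbers $\sigma/2\le v_0\le\dots\le v_M=\sigma$ with the following property. Let $p\ge\mathbf 0$ equal $f_\ell v_\ell$ on each layer $\ell\le M$, and let it be constant and at least $(1+1/K)\sigma$ on layer $M+1$. Then, in both graphs, $g(p)\le Ap$ on layers $0,\dots,M$.*

The proof is in Appendix II.

**Proposition 1.** *Let $q^\pm$ be the limit of (1) on $\mathcal G^\pm$, and let $\lambda=2^L/(280K^2)$. For every node $i$ of layer $0$:*

*(i) $q_i^+\ge\lambda$;*

*(ii) $q_i^-\le2^{-n/6}$;*

*(iii) on $\mathcal G^-$, the recursion (1) satisfies $\xi_i^k\ge\lambda/2$ for all $k\le K^2/4$.*

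*Proof.* (i) Let $p$ be as in Lemma 3 on the funnel and zero outside the layers. On the corridor, set

$$
p_\ell=\frac1{140\,(N+1-\ell)^2},\qquad M\le\ell\le N.
$$

Then $p_M=\sigma$ and $p_{M+1}\ge(1+1/K)\sigma$, so $g(p)\le Ap$ on the funnel. For $j\ge2$ we have $(j-1)^{-2}+(j+1)^{-2}-2j^{-2}\ge6j^{-4}$. Hence, for $M<\ell<N$,

$$
7(Ap-p)_\ell=p_{\ell-1}+p_{\ell+1}-2p_\ell\ge840\,p_\ell^2 .
$$

On layer $N$ of $\mathcal G^+$, we have $(Ap-p)_N=p_N/28\ge2p_N^2$. Since $g(t)\le t+2t^2$ on $[0,1/2]$, it follows that $g(p)\le Ap$ at every node. Lemma 1(i) gives $q_i^+\ge2^Lv_0\ge\lambda$.

(ii) Work on $\mathcal G^-$, and let $j$ be the path node at distance $d=\lceil n/5\rceil$ from $o$. The path has at least $n/2-10$ nodes, so all nodes at distance less than $d$ from $j$ have degree two. From $q^-\le Aq^-$ we get $q_j^-\le(A^d\mathbf 1)_j=(2/7)^d$.

Extend $f$ by one on the path nodes strictly between $o$ and $j$, and by zero on the other nodes outside the layers. Every node of layer $N$ has degree at most seven in $\mathcal G^-$. With (4), this gives $Af\le f$ at all nodes except $j$, where $Af-f=1/7$. Using $g(t)-t\ge t^2$, equation (2), and the symmetry of $A$, we obtain

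$$
(q_i^-)^2\le f^T\big(g(q^-)-q^-\big)=(Af-f)^Tq^-\le q_j^- .
$$

Thus $q_i^-\le(2/7)^{n/10}\le2^{-n/6}$.

(iii) Let $p$ be as in (i), except that on the corridor

$$
p_\ell=\sqrt2\,\sigma\sin\big((N-\ell)\vartheta\big),\qquad \vartheta=\frac{3\pi}{4(K-1)}\le\frac\pi K .
$$

Again $p_M=\sigma$. By concavity of $\cos+\sin$ on $[0,\pi/4]$,

$$
\frac{p_{M+1}}\sigma=\cos\vartheta+\sin\vartheta\ge1+\frac{3(\sqrt2-1)}{K-1}\ge1+\frac1K .
$$

So $\psi(Ap)\ge p$ on the funnel, by Lemma 3. For $M<\ell<N$, we have $(Ap)_\ell\ge(1-\vartheta^2/7)p_\ell$, and therefore

$$
\psi(Ap)_\ell\ge(1-\vartheta^2/7-\sqrt2\sigma)\,p_\ell\ge(1-2/K^2)\,p_\ell .
$$

Elsewhere $p$ vanishes. Hence $\psi(Ap)\ge(1-2/K^2)p$ at every node. Since $\psi(at)\ge a\psi(t)$ for $a\in[0,1]$, induction gives $\xi^k\ge(1-2/K^2)^kp$. This is at least $p/2$ when $k\le K^2/4$. ∎

### B. Consequences for distributed algorithms

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix homogeneous rates and $3\le r\le\infty$. Let $\mathcal C_n$ be the class of connected simple graphs with $n$ nodes, maximum degree at most ten, link weight $\bar\gamma/7$, and $R_0\ge9/7$.*

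*(i) If $n\ge2^{13}k$, then every $k$-round algorithm has $\|\hat q-q\|_r\ge c\,E_r(n,k^2)$ on some network in $\mathcal C_n$.*

*(ii) If $k\ge1$ and $n\ge2^{13}\sqrt k$, then $\|\xi^k-q\|_r\ge c\,E_r(n,k)$ on some network in $\mathcal C_n$.*

*Proof.* In the construction, $n\ge1024K$ implies $2^{-n/6}\le\lambda/4$. By (3), there is an absolute constant $c'>0$ such that

$$
\frac\lambda4\Big(\frac\nu n\Big)^{1/r}\ge\frac{(8^L)^{1/3-1/r}}{1120\cdot20^{1/3}K^2}\ge c'E_r(n,K^2). \tag{5}
$$

(i) Take $K=4k$. The algorithm gives the same outputs on layer $0$ of $\mathcal G^+$ and of $\mathcal G^-$. On that layer, $q^+-q^-\ge\lambda/2$ by Proposition 1. By the triangle inequality, the error on one of the two graphs is at least the left-hand side of (5).

(ii) Take $K=\lceil4\sqrt k\rceil\le5\sqrt k$. By Proposition 1, $\xi^k-q^-\ge\lambda/4$ on layer $0$ of $\mathcal G^-$, and (5) applies again.

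Both claims follow because $E_r(n,at)\ge E_r(n,t)/a$ for $a\ge1$. ∎

**Remark 1.** Part (i) also holds for the expected error of randomized algorithms, by applying the triangle inequality for each value of the random bits. The clique serves only to keep $R_0$ away from one. The difficulty comes from a critical part of the network, which $R_0$ does not detect.

The next example explains why the upper bounds below concern undirected networks.

**Example 1.** Take homogeneous rates and $\epsilon=2^{-n-2}$. Let the nonzero entries of $A$ be $A_{i,i+1}=2$ for $i\le n-2$, $A_{i+1,i}=\epsilon$ for $i\le n-1$, $A_{nn}=2$, and $A_{n-1,n}\in\{2,\epsilon\}$. Both choices give $R_0\ge2$. For the first, $q\ge\mathbf 1/2$ by Lemma 1(i). For the second, $q_{n-1}\le2\epsilon$ and $q_i\le2q_{i+1}+\epsilon$, so $q_i\le1/4$ for all $i<n$. If $k\le n/2-2$, at least half of the nodes cannot distinguish the two cases. Every $k$-round algorithm thus has error at least $1/16$ on one of them, in each of the norms $\|\cdot\|_r$.

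## IV. Upper bounds

We now show that both parts of Theorem 1 are sharp. No bound on the degrees, the weights, or $R_0$ is assumed.

### A. Rate of the fixed-point recursion

**Theorem 2.** *On every undirected network, $\|\xi^k-q\|_r\le2\chi^{1/3}E_r(n,k)$ for all $k\ge1$ and $3\le r\le\infty$.*

*Proof.* Let $e^k=(\xi^k-q)/\sqrt{\mathbf 1-q}$. These vectors are nonincreasing in $k$, and

$$
\mathbf 0\le\xi^k-q\le e^k\le\frac{\xi^k-q}{\mathbf 1-q}\le\xi^k .
$$

From $A(\xi^k-q)=g(\xi^{k+1})-g(q)$ we get $Be^k=e^{k+1}/(\mathbf 1-\xi^{k+1})\ge g(e^{k+1})$. Lemma 1(iii) and the expansion $g(t)^2=\sum_{j\ge2}(j-1)t^j$ give

$$
\sum_{j\ge2}(j-1)\|e^{k+1}\|_{j,\mu}^j\le\|e^k\|_{2,\mu}^2 . \tag{6}
$$

As $\|\cdot\|_{j,\mu}\ge\|\cdot\|_{2,\mu}$, this implies $\|e^{k+1}\|_{2,\mu}\le\psi(\|e^k\|_{2,\mu})$. Hence $\|e^k\|_{2,\mu}\le1/(k+1)$.

Now keep only the terms $j=2,3$ in (6), and sum over the steps from $l=\lfloor k/2\rfloor$ to $k-1$. By monotonicity,

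$$
k\,\|e^k\|_{3,\mu}^3\le2(k-l)\|e^k\|_{3,\mu}^3\le\|e^l\|_{2,\mu}^2\le4/k^2 .
$$

Thus $\|\xi^k-q\|_{3,\mu}\le2/k$, and Lemma 2 applies. ∎

### B. An optimal algorithm

The algorithm follows $q^\tau$ while $\tau$ is repeatedly halved. For an undirected network, $\tau\in(0,1]$, and $p\in(0,1)^n$, define the energy and the energy gap by

$$
F_\tau(p)=\sum_i\mu_i\big(G(p_i)-\tau p_i\big)-\tfrac12\langle p,Ap\rangle,\qquad \Delta_\tau(p)=F_\tau(p)-F_\tau(q^\tau).
$$

Here $G(t)=-t-\ln(1-t)$, so that $G'=g$, and $G(1)=+\infty$. For $b\in(0,1]^n$, define a box and a Euclidean norm by

$$
\mathcal B(b)=\{p\in(0,1)^n:\ b/2\le p\le b\},\qquad |s|_b^2=\sum_i\mu_i\frac{(Ab)_i}{b_i^3}\,s_i^2 .
$$

**Lemma 4.** *On an undirected network, for $\tau\in(0,1]$ and $p\in(0,1)^n$:*

*(i) $\|p-q^\tau\|_{3,\mu}^3\le6\Delta_\tau(p)$;*

*(ii) if $p,\tilde p\in\mathcal B(b)$, then $|p^2-\tilde p^2|_b^2\le768\,\tau^{-1/2}\big(\Delta_\tau(p)+\Delta_\tau(\tilde p)\big)$;*

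*(iii) the vector $\tilde p=p\,q^{\tau/2}/q^\tau$ belongs to $\mathcal B(p)$ and satisfies $\Delta_{\tau/2}(\tilde p)\le\Delta_\tau(p)$;*

*(iv) $\Delta_{\tau/2}(p)\le2\Delta_\tau(p)+3(\tau/2)^{3/2}$.*

The proof is in Appendix III. Part (iii) is the key comparison. The box $\mathcal B(p)$ may miss the next target $q^{\tau/2}$, but it always contains a point whose gap is no larger than the current one.

The basic subroutine takes $\tau$, $b$, and a point $p\in\mathcal B(b)$. It sets $m=\lceil222\,\tau^{-1/4}\rceil$ and $s^0=\zeta^0=p^2$. For $j=0,\dots,m-1$, with $\theta_j=2/(j+2)$, it computes

$$
\begin{aligned}
\hat p&=\sqrt{(1-\theta_j)s^j+\theta_j\zeta^j},\\
\zeta_i^{j+1}&=\operatorname*{arg\,min}_{b_i^2/4\le t\le b_i^2}\left\{G(\sqrt t)-\tau\sqrt t-\frac{(A\hat p)_i}{2\hat p_i}\,t+\frac{4(Ab)_i}{(j+1)b_i^3}\,(t-\zeta_i^j)^2\right\},\\
s^{j+1}&=(1-\theta_j)s^j+\theta_j\zeta^{j+1}.
\end{aligned} \tag{7}
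$$

It returns $p^+=\sqrt{s^m}$. A product $Au$ takes one round, in which each node $i$ broadcasts $\bar y_iu_i$. All other operations are local. A call therefore takes at most $m+1\le224\,\tau^{-1/4}$ rounds.

**Lemma 5.** *On an undirected network, $p^+\in\mathcal B(b)$, and*

$$
\Delta_\tau(p^+)\le\tfrac18\Delta_\tau(p)+\tfrac98\Delta_\tau(\tilde p)\qquad\text{for every }\tilde p\in\mathcal B(b).
$$

The proof is in Appendix IV.

Given an integer $T\ge0$, the full algorithm starts from $p=\psi(A\mathbf 1+\mathbf 1)$ and runs stages $t=0,\dots,T$ as follows.

1. Set $\tau_t=2^{-t}$. Set $b=\mathbf 1$ if $t=0$, and $b=p$ otherwise.
2. With $\tau_t$ and $b$ fixed, call the subroutine $T-t+1$ times, replacing $p$ by $p^+$ after each call.

The output $\hat q$ is the final value of $p$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $k\ge1$, some $k$-round algorithm satisfies*

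$$
\|\hat q-q\|_r\le C\chi^{1/3}E_r(n,k^2)
$$

*on every undirected network and for all $3\le r\le\infty$. Each node broadcasts one real number per round, and initially knows only $k$ and its local data.*

*Proof.* By Lemma 5, $R$ consecutive calls starting from $p$ end with a gap of at most

$$
8^{-R}\Delta_\tau(p)+\tfrac97\Delta_\tau(\tilde p),\qquad\text{for every }\tilde p\in\mathcal B(b). \tag{8}
$$

Let $\Gamma_t$ be the value of $\Delta_{\tau_t}$ at the end of stage $t$.

At stage $0$, both the initial point and $u=q^{\tau_0}$ lie in $\mathcal B(\mathbf 1)$. Up to an additive constant, $F_1(p)+\frac12\langle\mathbf 1-p,A(\mathbf 1-p)\rangle$ equals $\sum_i\mu_i\big(G(p_i)-(1+(A\mathbf 1)_i)p_i\big)$, which the initial point minimizes. Since $\mathbf 1-u\le u$ and $Au\le g(u)$, the initial gap is at most

$$
\tfrac12\langle\mathbf 1-u,A(\mathbf 1-u)\rangle\le\tfrac12\langle\mathbf 1-u,g(u)\rangle\le\tfrac12 .
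$$

Taking $\tilde p=u$ in (8) gives $\Gamma_0\le8^{-(T+1)}$.

For $t\ge1$, apply (8) with the vector $\tilde p$ of Lemma 4(iii), and bound the starting gap by Lemma 4(iv). Since $\frac14+\frac97\le2$,

$$
\Gamma_t\le2\Gamma_{t-1}+3\cdot8^{-(T-t+1)}\tau_t^{3/2}.
$$

Consequently,

$$
\Gamma_T\le\frac38\,\tau_T^{3/2}\sum_{j\ge0}2^j\,8^{-j}\,2^{3j/2}\le\frac43\,\tau_T^{3/2}.
$$

Lemmas 4(i) and 1(iv) now give $\|\hat q-q\|_{3,\mu}\le3\cdot2^{-T/2}$. The number of rounds is at most

$$
1+224\cdot2^{T/4}\sum_{j\ge0}(j+1)2^{-j/4}\le9000\cdot2^{T/4}.
$$

For $k\ge9000$, choose the largest $T$ with $9000\cdot2^{T/4}\le k$. For smaller $k$, output $\mathbf 1$. In both cases $\|\hat q-q\|_{3,\mu}\le C/k^2$, and Lemma 2 completes the proof. ∎

### C. Round complexity and range of influence

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $n\ge2^{13}$ and $n^{-5/3}\le\varepsilon\le\varepsilon_0$. On undirected networks with $n$ nodes and homogeneous rates, the least number of rounds that guarantees $\|\hat q-q\|_\infty\le\varepsilon$ is $\Theta(n^{1/6}\varepsilon^{-1/2})$. For the recursion (1), it is $\Theta(n^{1/3}\varepsilon^{-1})$.*

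*Proof.* The upper bounds are Theorems 2 and 3 with $r=\infty$. For the lower bounds, take $\varepsilon_0<c$. If $k$ rounds suffice, Theorem 1(i) gives either $cn^{1/3}/k^2\le\varepsilon$ or $2^{13}k>n\ge n^{1/6}\varepsilon^{-1/2}$. For the recursion, Theorem 1(ii) gives either $cn^{1/3}/k\le\varepsilon$ or $2^{26}k>n^2\ge n^{1/3}/\varepsilon$. ∎

The same results determine how far the effect of a change in the contact pattern can reach.

**Corollary 2.** *Consider undirected networks with at most $n$ nodes and homogeneous rates.*

*(i) If two of them have the same local data within distance $k\ge1$ of a node $i$, then their values of $q_i$ differ by at most $2Cn^{1/3}/k^2$.*

*(ii) For every $n\ge4096$, there are a network in $\mathcal C_n$ and a node $i$ with $q_i\ge1/3000$, such that deleting some links at distance at least $\lfloor n^{1/6}\rfloor$ from $i$ gives a network in $\mathcal C_n$ with $q_i\le2^{-n/6}$.*

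*Proof.* For (i), the algorithm of Theorem 3 gives the same output at $i$ in both networks. For (ii), use Proposition 1 and (3) with $K=\lfloor n^{1/6}\rfloor$. ∎

## V. Conclusion

On undirected networks with homogeneous rates, the worst-case number of rounds used by the recursion (1) can be reduced to the order of its square root and no further, over the range of accuracies in Corollary 1. The obstruction lies in the equilibrium itself, whose value at a node can depend substantially on links at distance of order $n^{1/6}$.

We have not optimized the constants, and the algorithm is analyzed in exact real arithmetic. Two questions remain open here: the sharp dependence on the heterogeneity factor $\chi$, and whether the rate of Theorem 2 has an analogue for the non-monotone SIRS flow.

## Appendix I. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (i) The assumption reads $p\le\psi(Ap+\tau\mathbf 1)$. By monotonicity, $p$ lies below every iterate started from $\mathbf 1$.

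(ii) All three inequalities follow from (i) and (2). For $q^\tau/2$, use $g(t/2)\le g(t)/2$.

(iii) The matrix $B$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and similar to the nonnegative matrix $[\mathbf 1-q]A$. If $R_0\le1$, the latter equals $A$. Otherwise, it fixes the positive vector $q$. In both cases its spectral radius is at most one.

(iv) Let $d=q^\tau-q$, so that $\mathbf 0\le d\le q^\tau$. By (2),

$$
Ad+\tau\mathbf 1=\frac d{(\mathbf 1-q^\tau)(\mathbf 1-q)}\ge\frac d{\mathbf 1-q}+d^2 .
$$

By (iii), $\langle d,Ad\rangle\le\langle d,d/(\mathbf 1-q)\rangle$. Taking the inner product of the display with $d$ gives $\|d\|_{3,\mu}^3\le\tau\|d\|_{1,\mu}\le\tau\|d\|_{3,\mu}$. ∎

*Proof of Lemma 2.* Since $\mu_i\ge1/(n\chi)$, we have $\|e\|_3\le C\chi^{1/3}/t$. Now use both $\|e\|_r\le n^{1/3-1/r}\|e\|_3$ and $\|e\|_r\le\|e\|_3^{3/r}\le C\chi^{1/3}t^{-3/r}$. ∎

## Appendix II. Proof of Lemma 3

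There are $\nu\max\{\omega_\ell,\omega_{\ell+1}\}$ links between layers $\ell$ and $\ell+1$. For a vector equal to $f_\ell v_\ell$ on each layer $\ell\le M+1$, define

$$
\kappa_\ell=\max\{\omega_\ell,\omega_{\ell+1}\}f_\ell f_{\ell+1},\qquad J_\ell=\kappa_\ell(v_{\ell+1}-v_\ell),\qquad J_{-1}=0 .
$$

By (4), such a vector $p$ satisfies

$$
7\omega_\ell f_\ell\,(Ap-p)_\ell=J_\ell-J_{\ell-1},\qquad 0\le\ell\le M. \tag{9}
$$

Let $Q_\ell=\sum_{j\le\ell}\omega_jf_j^3$. Then

$$
Q_M\le\sum_{j=0}^L6^j8^{L-j}+\frac{6^L}5=4\cdot8^L-3\cdot6^L+\frac{6^L}5\le4\cdot8^L .
$$

We have $\kappa_\ell=3\cdot4^L(3/2)^\ell$ for $\ell<L$, and $\kappa_\ell=6^{2L-\ell}$ for $L\le\ell\le M$. Using $2^L\le K^2$ and $8^L\le6^hK$, we find

$$
\sum_{\ell<M}\frac{Q_\ell}{\kappa_\ell}\le4\cdot8^L\Big(4^{-L}+\frac{6^{-h}}5\Big)\le4K^2+K\le5K^2 .
$$

Set $v_M=\sigma$, and define $v_{M-1},\dots,v_0$ by requiring $J_\ell=14\sigma^2Q_\ell$ for $\ell<M$. The sequence $v_0,\dots,v_M$ is increasing, and $v_0\ge\sigma-70\sigma^2K^2=\sigma/2$. The assumption on layer $M+1$ gives

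$$
J_M\ge6^h\sigma/K=140\,\sigma^2\,6^hK\ge14\sigma^2Q_M .
$$

Hence (9) yields $(Ap-p)_\ell\ge2\sigma^2f_\ell^2\ge2p_\ell^2$ for all $\ell\le M$. Finally, $p_\ell\le2^L\sigma\le1/140$, so $g(p_\ell)\le p_\ell+2p_\ell^2\le(Ap)_\ell$. ∎

## Appendix III. Proof of Lemma 4

Write $u=q^\tau$ and $w=p/u$, and let

$$
D(p)=\frac14\sum_{i,j}\mu_iA_{ij}u_iu_j(w_i-w_j)^2,\qquad S(p)=\sum_i\mu_i\frac{(p_i-u_i)^2}{1-u_i}.
$$

Expanding the square in $D$ and using (2), we get $F_\tau(p)=D(p)+\sum_i\mu_i\varphi_i(p_i)$, where

$$
\varphi_i(t)=G(t)-\tau t-\frac{g(u_i)-\tau}{2u_i}\,t^2,\qquad \varphi_i'(t)=(t-u_i)\Big(\frac{g(t)}{1-u_i}+\frac\tau{u_i}\Big).
$$

Therefore

$$
\Delta_\tau(p)=D(p)+\sum_i\mu_i\int_1^{w_i}(a-1)\Big(\frac{u_i^2\,g(u_ia)}{1-u_i}+\tau u_i\Big)\,da. \tag{10}
$$

Whether $w_i\ge1$ or $w_i<1$, the integral is nondecreasing in the second factor of its integrand. Using $g(t)\ge t$, we obtain

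$$
\Delta_\tau(p)\ge D(p)+\sum_i\mu_i\frac{(p_i-u_i)^2}{1-u_i}\Big(\frac{2p_i+u_i}6+\frac{\tau(1-u_i)}{2u_i}\Big). \tag{11}
$$

(i) This follows from (11) and $2p_i+u_i\ge|p_i-u_i|$. In particular, $q^\tau$ minimizes $F_\tau$.

(ii) The last factor in (11) is at least $\sqrt\tau/12$. Indeed, its first term suffices if $u_i\ge\sqrt\tau/2$, and its second term suffices otherwise. Thus

$$
\Delta_\tau(p)\ge D(p)+\frac{\sqrt\tau}{12}S(p). \tag{12}
$$

Let $\epsilon_i=|p_i-\tilde p_i|/b_i\le1/2$ and $\tilde w=\tilde p/u$. Since $p+\tilde p\le2b$ and $b\le2\tilde p$,

$$
|p^2-\tilde p^2|_b^2\le4\sum_{i,j}\mu_iA_{ij}b_ib_j\epsilon_i^2\le16\sum_{i,j}\mu_iA_{ij}u_iu_j\tilde w_i\tilde w_j\epsilon_i^2 .
$$

Insert $\tilde w_i\tilde w_j\le2\tilde w_i^2+\frac14(\tilde w_i-\tilde w_j)^2$, and use $(Au)_i/u_i\le1/(1-u_i)$ and $\tilde p_i\epsilon_i\le|p_i-\tilde p_i|$. This gives

$$
|p^2-\tilde p^2|_b^2\le32\sum_i\mu_i\frac{(p_i-\tilde p_i)^2}{1-u_i}+4D(\tilde p)\le64S(p)+64S(\tilde p)+4D(\tilde p).
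$$

The claim follows by applying (12) to $p$ and to $\tilde p$.

(iii) Lemma 1(ii) gives $\tilde p\in\mathcal B(p)$. The ratio $\tilde p/q^{\tau/2}$ equals $w$. For fixed $w$, every term of (10), including $D$, is nondecreasing in $\tau$ and in the entries of $u$. Since $q^{\tau/2}\le q^\tau$, the claim follows.

(iv) Let $\tau'=\tau/2$, $u'=q^{\tau'}$, and $X=\|p-u'\|_{3,\mu}$. As $F_\tau(u')\ge F_\tau(u)$,

$$
\Delta_{\tau'}(p)=F_\tau(p)-F_\tau(u')+\tau'\langle\mathbf 1,p-u'\rangle\le\Delta_\tau(p)+\tau'X .
$$

By Young's inequality and (i),

$$
\tau'X\le\tfrac1{12}X^3+\tfrac43(\tau')^{3/2}\le\tfrac12\Delta_{\tau'}(p)+\tfrac43(\tau')^{3/2}.
$$

Rearranging completes the proof. ∎

## Appendix IV. Proof of Lemma 5

On the convex set $\mathcal S=\{p^2:p\in\mathcal B(b)\}$, write $F_\tau(\sqrt s)=P(s)+H(s)$, where

$$
P(s)=-\frac12\sum_{i,j}\mu_iA_{ij}\sqrt{s_is_j},\qquad H(s)=\sum_i\mu_i\big(G(\sqrt{s_i})-\tau\sqrt{s_i}\big).
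$$

The function $H$ is convex, because $G(\sqrt t)=\sum_{j\ge2}t^{j/2}/j$. At any $s=p^2\in\mathcal S$ and for any vector $d$,

$$
d^T\nabla^2P(s)\,d=\frac18\sum_{i,j}\mu_iA_{ij}p_ip_j\Big(\frac{d_i}{s_i}-\frac{d_j}{s_j}\Big)^2\le\frac12\sum_i\mu_i\frac{(Ap)_i}{p_i^3}d_i^2\le4|d|_b^2 . \tag{13}
$$

In particular, $P$ is convex.

We now follow the standard analysis of [17], [18]. We include it because we compare with an arbitrary point $\tilde s=\tilde p^2$ of $\mathcal S$. At step $j$, let $\Lambda\le P$ be the affine function tangent to $P$ at $\hat p^2$. Its partial derivatives are $-\mu_i(A\hat p)_i/(2\hat p_i)$. Thus (7) says that $\zeta^{j+1}$ minimizes

$$
U(\zeta)=\Lambda(\zeta)+H(\zeta)+\frac4{j+1}|\zeta-\zeta^j|_b^2
$$

over the closure of $\mathcal S$. The minimizer lies in $\mathcal S$ because $G(1)=+\infty$. By induction, all iterates lie in $\mathcal S$, and so $p^+\in\mathcal B(b)$.

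We have $s^{j+1}-\hat p^2=\theta_j(\zeta^{j+1}-\zeta^j)$ and $2\theta_j\le4/(j+1)$. Hence (13) and convexity give

$$
(P+H)(s^{j+1})\le(1-\theta_j)(P+H)(s^j)+\theta_jU(\zeta^{j+1}).
$$

By strong convexity of $U$,

$$
U(\zeta^{j+1})\le(P+H)(\tilde s)+\frac4{j+1}\Big(|\tilde s-\zeta^j|_b^2-|\tilde s-\zeta^{j+1}|_b^2\Big).
$$

With $a_j=(P+H)(s^j)-(P+H)(\tilde s)$, these two inequalities yield

$$
(j+1)(j+2)\,a_{j+1}\le j(j+1)\,a_j+8\Big(|\tilde s-\zeta^j|_b^2-|\tilde s-\zeta^{j+1}|_b^2\Big).
$$

Summing over $j$ gives $a_m\le8|p^2-\tilde p^2|_b^2/m^2$, where $p$ is the input of the subroutine. By Lemma 4(ii) and the choice of $m$,

$$
\Delta_\tau(p^+)-\Delta_\tau(\tilde p)=a_m\le\frac{8\cdot768}{222^2}\big(\Delta_\tau(p)+\Delta_\tau(\tilde p)\big)\le\frac18\big(\Delta_\tau(p)+\Delta_\tau(\tilde p)\big).
$$

This is the claimed inequality. ∎
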